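# ON GRAPH TRANSFORMER DEPTH: A TRICHOTOMY FOR MONADIC SECOND-ORDER LOGIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many layers a permutation-equivariant graph transformer needs for each property of rooted trees that is definable in *monadic second-order logic* (MSO). For message passing with global attention, the optimal depth on $n$-node trees is always $\mathcal O(1)$, $\Theta(\log n)$ or $\Theta(n)$. For transformers whose tokens are pairs or longer tuples of nodes, the optimal depth on ordered trees is always $\mathcal O(1)$, $\Theta(\log\log n)$ or $\Theta(\log n)$. Three decidable conditions on the minimal automaton tell which case holds. For bounded-treewidth graphs presented by a tree decomposition, only the two extreme cases occur. Without a decomposition or a sibling order, there are infinitely many rates: for every $j\ge2$ we construct an MSO property of optimal depth $\Theta((\log n)^{1/j})$. All lower bounds are unconditional and hold for arbitrary width and precision.

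## 1 INTRODUCTION

Courcelle's theorem evaluates an MSO formula on a graph of bounded treewidth by running a finite automaton on a tree. Anonymous (2027) shows that graph transformers can carry out this computation, using $\mathcal O(\log n)$ layers once a balanced tree is available. That work asks whether its size bounds are tight. It also points out that its decomposition step depends on the numbering of the vertices.

Tightness depends on the property. One layer finds a given edge label, whereas other properties require information to cross the whole input. In principle, every growth rate in between could be the optimal depth of some formula. We study which rates occur for models that do not see a vertex numbering, and how to read the rate off the formula.

**Main contributions.**

- We prove a depth trichotomy for all MSO properties of rooted trees, with a decidable characterization of each case (Theorem 4.2).
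- On trees of bounded degree, one repeated layer with finitely many token states attains the optimal depth for node tokens (Theorem 4.3).
- We construct an infinite depth hierarchy inside MSO that holds on every class of graphs of treewidth at most $k$, for $k\ge1$ (Theorem 4.4).
- When a tree decomposition is the input, we classify the depth of every MSO graph property, for every width $k$ (Corollary 5.1).

**Structure of the paper.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the main theorems and sketches their proofs. Section 5 draws consequences, and Section 6 lists limitations and open problems. Complete proofs are in Appendix A.

## 2 RELATED WORK

**Depth of transformers.** Logarithmic depth suffices for automata on words and on balanced trees (Liu et al., 2023; Rizvi-Martel et al., 2024) and for graph connectivity (Sanford et al., 2024). These models have access to token positions or vertex identifiers, and the logarithmic lower bounds of Sanford et al. rest on a conjecture about parallel computation. Ahvonen et al. (2025) give logical characterizations of equivariant graph transformers of fixed depth.

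**WL tests and quantifier depth.** A Weisfeiler–Leman (WL) test of dimension $\mathcal O(k)$ identifies graphs of treewidth $k$ in $\mathcal O(\log n)$ rounds (Grohe & Verbitsky, 2006; Levet et al., 2024). This bounds the depth of all properties at once. It does not determine the depth of a given property.

**Logical characterizations.** Identity (V) below is due to Thérien & Weiss (1985) and underlies the characterization of first-order logic on words with successor (Beauquier & Pin, 1991). The closest work to ours is Benedikt & Segoufin (2009). They characterize first-order definable tree languages, with and without modular counting, through horizontal and vertical swaps between nodes with equal neighborhoods. We use these two kinds of swaps, and our rearrangement argument is in the spirit of theirs and of Pevzner (1995). Their results concern constant quantifier depth. We determine the growth rate when the depth is unbounded.

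**Other sources of ideas.** Gap theorems for locally checkable labelings on trees (Chang & Pettie, 2019) are an analogue of our result for distributed construction problems. The parity gadget in Section A.7 is in the style of Immerman (1981) and Cai et al. (1992).

## 3 PRELIMINARIES

**Graphs and trees.** Graphs are finite and directed, with vertex labels from a finite alphabet. Treewidth refers to the underlying undirected graph. A *tree* is rooted, has edges from parents to children, and may have unbounded degree. It is *ordered* if siblings have distinct labels, as when labels include a left/right flag.

The *branch* $T_x$ consists of $x$ and its descendants. The *$r$-top* of a tree is the isomorphism type of its restriction to depths $0,\dots,r$. We write $a(s_1,\dots,s_m)$ for the tree with root label $a$ and child branches $s_1,\dots,s_m$.

A *context* is a tree with one unlabeled leaf, called its hole. It is *proper* if the hole is not the root. We write $us$ and $uv$ for the result of placing a tree $s$ or a context $v$ in the hole of $u$. For a context $p$ with two holes we write $p[s,t]$.

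**Transformers.** A transformer of *order* $1$ has one token per vertex, initialized with its label. A layer updates a token from its own state and three multisets of states: those of its in-neighbors, its out-neighbors, and all vertices. This includes message passing combined with global attention (Rampášek et al., 2022), without positional encodings.

A transformer of order $d\ge2$ has one token per $d$-tuple of vertices, initialized with the labels, equalities and edges within the tuple. A layer updates $\bar x$ from its own state and one multiset. For each $d$-tuple $\bar y$, this multiset contains the list of states of all $d$-tuples formed from entries of $\bar x\bar y$. Order $2$ includes the triangular updates of Bergen et al. (2021).

The output is a function of the multiset of final states. Update and output functions are arbitrary and may depend on $n$. Let $D_d(P,n)$ be the least number of layers with which order $d$ decides $P$ on all inputs with at most $n$ vertices. Inputs are trees unless stated otherwise. Asymptotic constants may depend on $P$ and $d$.

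**Monadic second-order logic.** MSO extends first-order logic by quantification over sets. We also allow modular counting of sets. From a sentence on trees one can compute an equivalent deterministic bottom-up automaton. Its transitions count the children in each state only up to a fixed threshold and modulo a fixed number (Courcelle, 1990).

Fix an MSO property $P$ of trees. Write $s\equiv t$ if $us\in P\Leftrightarrow ut\in P$ for every context $u$. The classes $[s]$ form a finite set $Q$ of *states*. Contexts induce a finite monoid $M$ of maps $Q\to Q$, and $u\equiv v$ means that $u$ and $v$ induce the same map. An *idempotent* is a proper context $e$ with $ee\equiv e$. We put $N=|M|^2$.

**Locality and games.** Two graphs are *$r$-equivalent* if some bijection between their vertices preserves the isomorphism types of pointed radius-$r$ balls. Distances ignore edge directions.

The *bijective game* is played on two graphs of equal size. In each round Duplicator chooses a bijection, and Spoiler marks a vertex and its image. Duplicator wins if the marked pairs form a partial isomorphism. We use two published facts.

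1. If Duplicator wins $q$ rounds, the graphs agree on all first-order sentences with counting quantifiers of quantifier depth $q$ (Hella, 1996).
2. Duplicator wins $q$ rounds on $3^q$-equivalent graphs (Nurmonen, 1996; Libkin, 2004, Chapter 8).

Each layer of order $d$, and the output, can be described with $d$ nested counting quantifiers. Hence $L$ layers cannot separate graphs on which Duplicator wins $d(L+1)$ rounds. Conversely, induction on formulas shows that order $2$ evaluates a three-variable counting sentence of depth $q$ in $\mathcal O(q)$ layers.

At order $1$, $L$ layers cannot separate $L$-equivalent graphs. Indeed, by induction on $\ell\le L$, vertices with isomorphic $\ell$-balls have equal states after layer $\ell$, so the two global multisets also agree.

## 4 THE DEPTH OF MONADIC SECOND-ORDER PROPERTIES

### 4.1 TREES ADMIT THREE DEPTH RATES

**Definition 4.1 (Exchangeability).** Trees $s,t$ are *exchangeable* if $p[s,t]\equiv p[t,s]$ for every two-hole context $p$. This depends only on their states.

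We also need the pairs of states that can occur under arbitrarily deep common tops. Let $E_0=Q\times Q$ and

$$E_{r+1}=\bigl\{([a(s_1,\dots,s_m)],[a(t_1,\dots,t_m)]) : a\text{ a label},\ m\ge0,\ ([s_i],[t_i])\in E_r\text{ for all }i\bigr\}.$$

This sequence decreases, so it stabilizes at $E_\infty=E_{|Q|^2}$. Consider three conditions.

- **(H)** The trees $es$ and $et$ are exchangeable for every idempotent $e$ and all trees $s,t$.
- **(V)** $eufvewf\equiv ewfveuf$ for all idempotents $e,f$ and all contexts $u,v,w$.
- **(C)** Every pair in $E_\infty$ is exchangeable.

Condition (C) implies (H), because $([es],[et])=([e^rs],[e^rt])\in E_r$ for every $r\ge1$.

**Theorem 4.2.** *Every MSO property $P$ of trees falls into exactly one row of the following table. The row is computable from a sentence defining $P$.*

| Conditions | $D_1(P,n)$ | $D_d(P,n)$ for fixed $d\ge2$ |
|---|---|---|
| (V) and (C) hold | $\mathcal O(1)$ | $\mathcal O(1)$ |
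| (V) and (H) hold, (C) fails | $\Theta(\log n)$ | $\Theta(\log\log n)$ |
| (V) or (H) fails | $\Theta(n)$ | $\Theta(\log n)$ |

*The two nonconstant upper bounds in the last column assume that $P$ contains only ordered trees. All other bounds hold without this assumption.*

*Proof sketch.* If (H) or (V) fails, repeating the idempotents hides the failure from balls of radius $r$ in trees of size $\mathcal O(r)$. If (C) fails, trees of size $2^{\mathcal O(r)}$ hide it.

For the upper bounds, each node computes the set of states consistent with its $r$-top. Under (H), a pair of non-exchangeable states can survive only if its cause branches every $N$ levels. After $\mathcal O(\log n)$ rounds, all remaining candidates at a node are therefore exchangeable. The true states may still be unknown. We show that under (V) they are not needed: the counts of constant-depth patterns of candidate sets determine $P$. Sections A.1–A.6 give the proof. □

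### 4.2 ONE REPEATED LAYER ATTAINS THE OPTIMAL DEPTH

On trees of bounded degree, the order-$1$ upper bounds need neither large states nor functions that depend on $n$.

**Theorem 4.3.** *Fix $P$ and a degree bound. The upper bound on $D_1(P,n)$ in Theorem 4.2 is attained by repeating one fixed layer and then applying $\mathcal O(1)$ further fixed layers. Tokens take finitely many states, independently of $n$. The output tests whether the vector of state counts lies in a fixed semilinear set.*

*Proof sketch.* The repeated layer refines the candidate sets. Parikh's theorem describes the accepted pattern counts. See Section A.6. □

### 4.3 UNORDERED INPUTS ADMIT INFINITELY MANY RATES

The order assumption in Theorem 4.2 cannot be removed.

**Theorem 4.4.** *For every $j\ge2$ there is an existential MSO graph property $P_j$ such that, for every fixed $d\ge2$,*

$$D_d(P_j,n)=\Theta\bigl((\log n)^{1/j}\bigr).$$

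*The upper bound holds on all graphs, and the lower bound holds on trees of bounded degree. In particular, the statement holds on graphs of treewidth at most $k$, for every $k\ge1$.*

*Proof sketch.* An instance of level $j+1$ consists of blocks of level $j$. Every vertex of a block stores the block's answer as a parity of further instances. A small block can be evaluated directly. A large block stores many copies of its answer, so one copy is much smaller than the current instance. Trading off these two methods raises the logarithm of the manageable input size from $q^j$ to $q^{j+1}$ at depth $\mathcal O(q)$. A bijective game shows that this is optimal. See Section A.7. □

## 5 IMPLICATIONS FOR GRAPH REPRESENTATION LEARNING

**Graphs with a given decomposition.** A *width-$k$ term* is a tree in which each label specifies a graph on a subset of $\{0,\dots,k\}$ (the bag), a partial injection into the parent's bag, and a left/right flag. It is *well formed* if siblings have different flags and every non-root injection lands in the parent's bag. Gluing the bags along the injections yields exactly the graphs of treewidth at most $k$. An MSO graph property translates effectively into an MSO property of well-formed terms (Courcelle, 1990). Terms need not be balanced.

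**Corollary 5.1.** *For every $k$, an MSO graph property presented by width-$k$ terms either has constant depth at every order, or has depth $\Theta(n)$ at order $1$ and $\Theta(\log n)$ at every fixed higher order. The alternative is decidable.*

*Proof.* It suffices to show that (H) implies (C). Every pair in $E_\infty$ is represented by trees $s=a(\bar s)$ and $t=a(\bar t)$ with a common root label. If either is ill formed, every tree containing it is rejected, so the two are exchangeable.

Otherwise let $a^\circ$ be the label with the bag of $a$, the identity injection and the left flag. The context $e=a^\circ(\square)$ only repeats a bag. Thus $e$ is idempotent, $s\equiv a(e\,a^\circ(\bar s))$ and $t\equiv a(e\,a^\circ(\bar t))$. By (H), the branches below these two roots are exchangeable. Hence so are $s$ and $t$. □

**Examples.** All three rows of Theorem 4.2 occur. The existence of a node labeled $a$ lies in the first. The property that some $a$ is an ancestor of some $b$ lies in the third: (V) fails for $e=f=c(\square)$, $u=a(\square)$, $w=b(\square)$ and $v=\square$.

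For the second row, take the full ordered binary trees in which all leaves have even depth, a language studied by Potthoff (1995). Each node has a leaf at most $\log_2n$ levels below it. Compute the parity of the distance to the nearest such leaf, and check that it alternates along edges and is even at the root. This takes $\mathcal O(\log n)$ layers.

For the lower bound, choose an accepted tree with two disjoint left branches that are complete of heights $2r+1$ and $2r+2$. Exchanging them gives a rejected tree, which is $r$-equivalent to the first by Lemma A.1.

**The benefit of higher order.** Theorem 4.2 also shows that tuple tokens add no MSO tree property at constant depth.

**Corollary 5.2.** *If an MSO property of trees has depth $o(\log\log n)$ at some fixed order, then it has constant depth at order $1$.*

## 6 DISCUSSION & CONCLUSION

On rooted trees, the minimal automaton determines the optimal depth of message passing with global attention. Sublinear depth can always be improved to logarithmic depth, and sublogarithmic depth to constant depth. On ordered trees, tuple tokens reduce each nonconstant rate to its logarithm.

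**Limitations.** The lower bounds do not cover models with vertex identifiers, including that of Anonymous (2027), or precomputed global encodings. The higher-order upper bounds in Theorem 4.2 do not limit the width. The trichotomy uses the orientation of the tree, and we make no claim about training.

**Future work.** Does the order-$1$ trichotomy hold for undirected trees? Are there higher-order rates on bounded-treewidth graphs other than $1$, $\log\log n$ and $(\log n)^{1/j}$ for $j\ge1$?

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A proves the theorems from the published facts stated in the text.

## REFERENCES

V. Ahvonen, M. Funk, D. Heiman, A. Kuusisto, and C. Lutz. Expressive power of graph transformers via logic. arXiv:2508.01067, 2025.

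Anonymous. On graph transformer expressivity: A monadic second-order logic perspective. Submitted to *ICLR*, 2027.

D. Beauquier and J.-É. Pin. Languages and scanners. *Theoretical Computer Science*, 84, 1991.

M. Benedikt and L. Segoufin. Regular tree languages definable in FO and in FO$_{mod}$. *ACM Transactions on Computational Logic*, 11, 2009.

L. Bergen, T. O'Donnell, and D. Bahdanau. Systematic generalization with edge transformers. *NeurIPS*, 2021.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

Y.-J. Chang and S. Pettie. A time hierarchy theorem for the LOCAL model. *SIAM Journal on Computing*, 48, 2019.

B. Courcelle. The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. *Information and Computation*, 85, 1990.

M. Grohe and O. Verbitsky. Testing graph isomorphism in parallel by playing a game. *ICALP*, 2006.

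L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129, 1996.

N. Immerman. Number of quantifiers is better than number of tape cells. *Journal of Computer and System Sciences*, 22, 1981.

M. Levet, P. Rombach, and N. Sieger. Canonizing graphs of bounded rank-width in parallel via Weisfeiler–Leman. *SWAT*, 2024.

L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

J. Nurmonen. On winning strategies with unary quantifiers. *Journal of Logic and Computation*, 6, 1996.

R. Parikh. On context-free languages. *Journal of the ACM*, 13, 1966.

P. Pevzner. DNA physical mapping and alternating Eulerian cycles in colored graphs. *Algorithmica*, 13, 1995.

A. Potthoff. First-order logic on finite trees. *TAPSOFT*, 1995.

L. Rampášek, M. Galkin, V. P. Dwivedi, A. T. Luu, G. Wolf, and D. Beaini. Recipe for a general, powerful, scalable graph transformer. *NeurIPS*, 2022.

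M. Rizvi-Martel, M. Lizaire, C. Lacroce, and G. Rabusseau. Simulating weighted automata over sequences and trees with transformers. *AISTATS*, 2024.

C. Sanford, B. Fatemi, E. Hall, A. Tsitsulin, M. Kazemi, J. Halcrow, B. Perozzi, and V. Mirrokni. Understanding transformer reasoning capabilities via graph algorithms. *NeurIPS*, 2024.

D. Thérien and A. Weiss. Graph congruences and wreath products. *Journal of Pure and Applied Algebra*, 36, 1985.

## A APPENDIX

### A.1 FAILED CONDITIONS GIVE LOWER BOUNDS

**Lemma A.1.** *Let $r\ge1$.*

1. *If $s,t$ have the same $2r$-top, then $p[s,t]$ and $p[t,s]$ are $r$-equivalent.*
2. *If $e,f$ are proper contexts, then $\alpha e^{2r}uf^{2r}ve^{2r}wf^{2r}s$ is $r$-equivalent to the tree obtained by exchanging $u$ and $w$.*

*Proof.* (1) Map the nodes of $p$ to themselves. In each hole, map the nodes of depth at most $r$ by an isomorphism of the $2r$-tops. The balls of all these nodes lie within $p$ and the two tops. Map every deeper node of $s$ or $t$ to its own copy in the other hole. Its ball lies within its branch.

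(2) Cut each of the four powers in the middle. The two trees then differ by exchanging the pieces $e^ruf^r$ and $e^rwf^r$. Every piece borders on the same half-powers in both trees. A half-power has its hole at depth at least $r$, so a ball centered in an adjacent piece does not extend beyond it. Map each piece to its own copy. □

**Lemma A.2.** *If (H) or (V) fails, then for every $r\ge1$ there are $r$-equivalent trees of size $\mathcal O(r)$ that disagree on $P$. If (C) fails, there are such trees of size $2^{\mathcal O(r)}$.*

*Proof.* Fix a violation of (H) or (V), together with an outer context on which the two sides disagree on $P$. Replace $e$ by $e^{2r+1}$ in the case of (H), and $e,f$ by $e^{2r},f^{2r}$ in the case of (V). The states are unchanged, and Lemma A.1 applies.

Suppose that (C) fails. The set $E_\infty$ is a fixed point of its recurrence. For each of its pairs, fix one expression as in that recurrence with all child pairs in $E_\infty$. Starting from a non-exchangeable pair, expand these expressions for $2r+1$ levels. Fill the remaining positions with fixed representatives of the required states.

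This gives trees $s,t$ of size $2^{\mathcal O(r)}$ with the chosen states and the same $2r$-top. For some $p$ independent of $r$, the trees $p[s,t]$ and $p[t,s]$ disagree on $P$. Apply Lemma A.1(1). □

### A.2 PARALLEL CONTEXTS

A *letter* is a context $a(s_1,\dots,s_m,\square)$, and the $s_i$ are its *side trees*. Every context $u$ is a unique word in letters, of length $|u|$. The roots of these letters form its *spine*.

Two letters are *parallel* if they have the same root label and their side trees can be matched in exchangeable pairs. Two contexts are parallel if they have the same length and corresponding letters are parallel.

**Lemma A.3.**

1. *Exchanging two node-disjoint occurrences of parallel contexts in a tree preserves its state.*
2. *If $s_i,t_i$ are exchangeable for every $i$, then so are $a(s_1,\dots,s_m)$ and $a(t_1,\dots,t_m)$.*
3. *Parallel contexts $g_1,g_2$ of length $N$ have factorizations $g_i=g_i'g_i''$ with $|g_1'|=|g_2'|$, and parallel idempotents $e_1,e_2$, such that $g_i\equiv g_i'e_ig_i''$.*

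*Proof.* For (1) and (2), exchange the matched branches one pair at a time.

For (3), the $N+1$ pairs of prefixes of equal length take at most $N$ values in $M\times M$. So there are prefixes $g_i'$ of equal length, followed by nonempty parallel factors $z_i$, with $g_i'z_i\equiv g_i'$. Choose $\omega\ge1$ such that the $\omega$-th power of every element of $M$ is idempotent. Take $e_i=z_i^\omega$. □

The next lemma extends (H) and (V) from identical idempotents to long parallel contexts.

**Lemma A.4.** *Let $(g_1,g_2)$ and $(h_1,h_2)$ be parallel pairs of length $N$.*

1. *If (H) holds, then $g_1s$ and $g_2t$ are exchangeable for all trees $s,t$.*
2. *If (V) holds, then $g_1u\,h_1v\,g_2w\,h_2\equiv g_2w\,h_1v\,g_1u\,h_2$ for all contexts $u,v,w$.*

*Proof.* Write $g_i\equiv g_i'e_ig_i''$ and $h_i\equiv h_i'f_ih_i''$ as in Lemma A.3(3).

(1) For all $p,s,t$ we have

$$
\begin{aligned}
p[e_1s,e_2t]&\equiv p[e_1e_1s,e_2e_2t]\equiv p[e_1e_2s,e_1e_2t]\\
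&\equiv p[e_1e_2t,e_1e_2s]\equiv p[e_2e_2t,e_1e_1s]\equiv p[e_2t,e_1s].
\end{aligned}
$$

The third step is (H) for $e_1$. The second and fourth are Lemma A.3(1). Thus $e_1g_1''s$ and $e_2g_2''t$ are exchangeable. Now apply Lemma A.3(2) along $g_1'$ and $g_2'$.

(2) Double each idempotent, and use Lemma A.3(1) before and after applying (V) to $e_2,f_1$. For arbitrary contexts $x,y,z$, this gives

$$
e_1xf_1ye_2zf_2\equiv e_1e_2\,x\,f_1f_2\,y\,e_1e_2\,z\,f_1f_2
\equiv e_1e_2\,z\,f_1f_2\,y\,e_1e_2\,x\,f_1f_2\equiv e_1zf_1ye_2xf_2.
$$

Use this with $x=g_1''uh_1'$, $y=h_1''vg_2'$ and $z=g_2''wh_2'$. Then exchange $g_1''$ with $g_2''$ and $h_1'$ with $h_2'$, and remove the idempotents. We obtain

$$g_1uh_1vg_2wh_2\equiv g_1wh_1vg_2uh_2.$$

Finally, exchange $g_1$ and $g_2$. □

### A.3 CANDIDATE STATES BECOME EXCHANGEABLE

For sets $K_i\subseteq Q$, put

$$\delta(a;K_1,\dots,K_m)=\{[a(s_1,\dots,s_m)]:[s_i]\in K_i\text{ for all }i\}.$$

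For a node $x$ with label $a$ and children $x_1,\dots,x_m$, define

$$K_0(x)=Q,\qquad K_{r+1}(x)=\delta(a;K_r(x_1),\dots,K_r(x_m)).\tag{1}$$

Thus $K_r(x)$ consists of the states obtainable from $T_x$ by replacing its branches at depth $r$ with arbitrary trees. It depends only on the $r$-top of $T_x$. By induction, $K_{r+1}(x)\subseteq K_r(x)$ and $K_r(x)\times K_r(x)\subseteq E_r$.

**Lemma A.5.** *Let $T$ have at most $n$ nodes. The states in each $K_r(x)$ are pairwise exchangeable in either of the following cases:*

1. *(C) holds and $r=|Q|^2$;*
2. *(H) holds and $r=N(\lfloor\log_2n\rfloor+1)$.*

*Proof.* The first case follows from $K_r(x)\times K_r(x)\subseteq E_\infty$.

For the second, let $s,t$ arise from $T_x$ by replacements at depth $r$. Call a node $y$ of $T_x$ of depth at most $r$ *bad* if $s_y,t_y$ are not exchangeable. By Lemma A.3(2), every bad node of depth less than $r$ has a bad child.

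Suppose that $y_0,\dots,y_N$ is a downward path of bad nodes on which each $y_i$ with $i<N$ has only one bad child. The contexts from $y_0$ to $y_N$ in $s$ and $t$ are then parallel. By Lemma A.4(1), $y_0$ is not bad, a contradiction.

So every bad node of depth at most $r-N$ has at least two bad descendants $N$ levels below it. If $x$ were bad, $T_x$ would have at least $2^{r/N}>n$ nodes. □

A *certified tree* is a tree whose labels carry an extra component $K(x)\subseteq Q$ with two properties at every node:

- the states in $K(x)$ are pairwise exchangeable;
- $\delta(a;K(x_1),\dots,K(x_m))\subseteq K(x)$.

Tops of certified trees include the extra component, whereas $\equiv$ ignores it. In both cases of Lemma A.5, the labeling $K_r$ certifies $T$.

Induction from the leaves gives $[T_x]\in K(x)$ in a certified tree. Hence **certified trees with the same root label are exchangeable**. Moreover, a certified tree stays certified when a branch is replaced by a certified tree with the same root label.

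### A.4 MOVING A CONTEXT PRESERVES THE STATE

Throughout this section, assume (V). Call two letters with certified side trees *alike* if they have the same root label and the same multiset of root labels of side trees. This is an equivalence relation, and alike letters are parallel.

Let $B$ be a certified tree. An *insertion of precision $r$* is a pair $(x,z)$, with $x$ a node and $z$ a proper context, such that $zB_x$ is certified and has the same $r$-top as $B_x$. Its *result* is the certified tree obtained by replacing $B_x$ with $zB_x$.

**Lemma A.6.** *Insertions $(x,uv)$ and $(y,vu)$ of precision $6N$ into the same tree have equivalent results.*

*Proof.* We first describe two operations, and then distinguish cases by the length of $uv$.

**Sliding.** Let $(x,az')$ have precision $r\ge1$, where $a$ is a letter. An isomorphism between the $r$-tops of $az'B_x$ and $B_x$ sends the root of $z'B_x$ to a child $x'$ of $x$. Write $B_x=bB_{x'}$ for a letter $b$. The side trees of $a$ and $b$ are matched with equal $(r-1)$-tops, so $a$ and $b$ are alike. Lemma A.3(1) gives

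$$az'bB_{x'}\equiv bz'aB_{x'}.$$

The trees $z'aB_{x'}$, $z'bB_{x'}$ and $B_{x'}$ have the same $(r-1)$-top. Two branch replacements show first that $aB_{x'}$ is certified and then that $z'aB_{x'}$ is. So $(x',z'a)$ is an insertion of precision $r-1$ with an equivalent result.

Sliding an insertion $(x,z)$ repeatedly traces a downward path in $B$. The letters of this path are alike to the successive letters of $zzz\cdots$.

**Transfer.** Suppose that $(x,uv)$ and $(y,vu)$ have precision $0$ and that $x,y$ are incomparable, meaning that neither lies in the branch of the other. Write $B=p[s,t]$ with $s=B_x$ and $t=B_y$. The trees $vs$ and $t$ are certified and have the same root label, and so do $ut$ and $s$. This remains true if $u$ or $v$ is empty. Therefore

$$p[uvs,t]\equiv p[ut,vs]\equiv p[s,vut].$$

**Case 1: $|uv|\ge2N$.** Here precision $4N$ suffices. Slide both insertions $4N$ times, along paths $x_0,\dots,x_{4N}$ and $y_0,\dots,y_{4N}$. If the endpoints are incomparable, transfer finishes the proof. Otherwise both paths lie on one path from the root. By symmetry, assume that $x_0$ is an ancestor of $y_0$ or equal to it.

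The contexts inserted at $y_N,\dots,y_{3N-1}$ are rotations of $uv$ by $2N$ distinct offsets modulo $|uv|$. Only $2N-1$ offsets have cyclic distance less than $N$ from zero. So for some $N\le j<3N$, the context at $y_j$ is $v'u'$, where $uv=u'v'$ and $|u'|,|v'|\ge N$.

Write $B=\alpha whs$, where $w$ runs from $x_0$ to $y_j$ and $h$ runs from $y_j$ to $y_{j+N}$. The results at $x_0$ and $y_j$ are

$$\alpha\,u'v'wh\,s\qquad\text{and}\qquad\alpha\,wv'u'h\,s.$$

We have $|w|\ge N$. The first $N$ letters of $w$ are alike to those of $u'$, and the letters of $h$ are alike to the first $N$ letters of $v'$. Lemma A.4(2) shows that the results are equivalent.

**Case 2: $|uv|<2N$.** Slide the second insertion fewer than $2N$ times, until both insert the same context $z$. Both now have precision $4N$. Slide each $4N$ times, and name the paths as before. By transfer and symmetry, we may assume that the paths lie on one root path and that $B=\alpha wt$, where $w$ runs from $x_0$ to $y_0$. We must show that $\alpha zwt\equiv\alpha wzt$.

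Prepending $z$ preserves the $4N$-top of $t$ and of $wt$. For large $m$, the trees $z^mt$ and $z^mwt$ have the same $4N$-top. Hence $t,zt,wt,zwt,wzt$ all have the same $4N$-top, and all are certified.

If $|w|\ge2N$, the two results arise by inserting $w$ at two places in $\alpha zt$, with precision $4N$. Case 1 applies.

Suppose that $|w|<2N$, and let $\beta$ run from $y_0$ to $y_{4N}$. The first $4N$ letters of both $w\beta$ and $\beta$ are alike to those of $zzz\cdots$. The same then holds for $zw\beta$ and $wz\beta$. Since $|zw|<4N$, the words $zw$ and $wz$ are alike at each position. They also have the same multiset of letters. So transpositions of alike letters turn one into the other, and Lemma A.3(1) applies. □

### A.5 PATTERN COUNTS DETERMINE THE STATE

**Proposition A.7.** *Assume (V). Let $T,T'$ be certified trees. If some bijection maps root to root and preserves the $(6N+1)$-top at every node, then $T\equiv T'$.*

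*Proof.* Identify both node sets with $X$ through the bijection. The *kind* $\kappa(x)$ is the $6N$-top at $x$. An *arrangement* is a tree on $X$, with the same root and labels as $T$, in which each node has the same multiset of kinds of children as in $T$.

Both $T$ and $T'$ are arrangements, and every arrangement is certified. By induction on $i\le6N$, the $i$-top at $x$ is the same in all arrangements. Exchanging disjoint branches of the same kind turns an arrangement into an equivalent arrangement.

Let $A\subseteq X$ contain the root and be closed under ancestors in $T'$. Suppose that its nodes have the same parents in $T$ and $T'$. Initially $A$ consists of the root. If $A\ne X$, we replace $T$ by an equivalent arrangement for which $A$ can be enlarged. Repeating this proves the proposition.

Choose $y\notin A$ whose parent $a$ in $T'$ lies in $A$, and put $A^+=A\cup\{y\}$. The node $a$ has the same children within $A$ in both trees. So in $T$ it has a child $x\notin A$ of kind $\kappa(y)$. The proper ancestors of $x$ in $T$ lie in $A$, so $y$ is not among them.

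If $x=y$, we can enlarge $A$ immediately. If $x,y$ are incomparable, exchange their branches. The remaining case is

$$T=\alpha zT_y,$$

where $z$ is the proper context from $x$ to $y$.

Put $B=\alpha T_y$. All nodes of $A^+$ lie in $B$ and have the same parents there as in $T'$. Since $\kappa(x)=\kappa(y)$, the tree $B$ is certified, and its nodes retain their $6N$-tops and their multisets of child kinds. The tree $T$ is the result of the insertion $(y,z)$, which has precision $6N$. We will move $z$ to a place outside $A^+$.

Let $Y=X\setminus A^+$. Form a directed graph on kinds, with an arc $\kappa\to\lambda$ whenever some node of $Y$ of kind $\kappa$ has a child of kind $\lambda$. This graph does not depend on the arrangement. Let $U$ be the set of kinds of nodes of $Y$ that lie in $B$. Let $Z$ be the set of kinds on the spine of $z$.

**The set $Z$ is reachable from $U$.** On the path from the root to $x$ in $T'$, let $c$ be the first node in $Y$. All later nodes also lie in $Y$. The parent of $c$ has the same multiset of child kinds in $B$ and $T'$, and the same children within $A^+$. Hence $\kappa(c)\in U$. The rest of the path gives a walk to $\kappa(x)\in Z$.

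**The distance from $U$ to $Z$ can be reduced to zero.** Suppose that it is positive, and let $\kappa_0\to\kappa_1$ begin a shortest path. Choose $b\in Y$ of kind $\kappa_0$ in $B$. Choose $c\in Y$ of kind $\kappa_0$ with a child of kind $\kappa_1$.

The node $c$ is not on the spine of $z$, because the distance is positive. It is not in $B$ either, because then $\kappa_1\in U$. So $c$ lies in a side tree of $z$. Since $b\notin A$, the node $b$ is not an ancestor of $x$. Thus $T_b$ and $T_c$ are disjoint.

Exchange these two branches. This preserves the state, the spine of $z$, and the parents of all nodes in $A\cup\{x,y\}$. It moves $c$ and its children into $B$, so now $\kappa_1\in U$ and the distance has decreased.

**Moving $z$.** We now have a node $b\in Y$ in $B$ and a spine node $c$ of $z$ with the same kind. Split $z=uv$ at $c$. The tree $B_b$ has the same $6N$-top as $vT_y$. So $uB_b$ is certified and has the same $6N$-top as $zT_y$, and hence as $T_y$. It follows that $vuB_b$ is certified and has the same $6N$-top as $B_b$.

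Thus $(b,vu)$ is an insertion of precision $6N$. By Lemma A.6, its result is equivalent to $T$. The result is an arrangement, since each changed child is replaced by a node of the same kind. As $b\notin A^+$, all nodes of $A^+$ have the same parents as in $T'$. □

### A.6 PROOFS OF THEOREMS 4.2 AND 4.3

*Proof of Theorem 4.2.* The rows are exhaustive, and they are disjoint because (C) implies (H).

**Lower bounds.** On $r$-equivalent trees that disagree on $P$, order $1$ needs more than $r$ layers. Order $d$ needs $L$ layers with $3^{d(L+1)}>r$. Lemma A.2 supplies such trees on at most $n$ nodes, with $r=\Omega(\log n)$ in the second row and $r=\Omega(n)$ in the third.

If $P$ contains only ordered trees, then one tree of each pair is ordered. So is the other, by $r$-equivalence. The bounds therefore also hold when the inputs are restricted to ordered trees.

**Upper bounds.** In the first two rows, choose $r$ as in Lemma A.5 and certify the input by $K_r$. By Proposition A.7, membership in $P$ is determined by the $\rho$-top at the root and the multiset of all $\rho$-tops, where $\rho=r+6N+1$. In the third row, the same is trivially true with $\rho=n$.

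Order $1$ computes all $\rho$-tops and recognizes the root in $\rho$ layers. This proves the bounds on $D_1$. It also proves the first row for every order, since higher orders simulate order $1$ with constant overhead.

Now suppose that $P$ contains only ordered trees. A constant number of layers checks that the input is ordered. At order $2$, let the token $(x,y)$ store the label sequence of the downward path from $x$ to $y$, provided that this path exists and has length at most $2^\ell$. One layer doubles the length bound by concatenating at an intermediate vertex.

In an ordered tree, distinct descendants of $x$ have distinct label sequences. So the set of sequences of paths of length at most $\rho$ determines the $\rho$-top at $x$. Hence $\mathcal O(\log\rho)$ layers suffice.

**Decidability.** Minimize the automaton for $P$ to obtain $Q$. Its transitions use only threshold and modular counts, so only boundedly many children need to be considered at a node. Finite closure computations then yield the maps induced by proper contexts, the maps induced by two-hole contexts, and the sets $E_r$. Conditions (H), (V) and (C) are finite checks on these objects. □

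*Proof of Theorem 4.3.* The repeated layer is the update (1). In the third row, $K_n$ at the root is the singleton containing the true state, and the output reads it.

In the first two rows, use $6N+1$ further layers to annotate each node with its certified $(6N+1)$-top and a root flag. With bounded degree there are finitely many annotations. The correctly annotated certified trees in $P$ form a regular tree language. Their bracket encodings form a context-free language, so their annotation counts form a semilinear set (Parikh, 1966). By Proposition A.7, a certified tree has its count vector in this set exactly when it lies in $P$. □

### A.7 PROOF OF THEOREM 4.4

**The properties.** We define systems $\mathcal S_j$ of local rules. A *valuation* gives each vertex a string of $j$ bits so that all rules hold. A single bit stands for that bit padded with zeros. In a graph, *child* means out-neighbor.

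The system $\mathcal S_1$ has labels $\star_1,\mathsf l,\mathsf r,\mathsf c,0,1$ and three rules.

- A vertex labeled $b\in\{0,1\}$ is a leaf of value $b$.
- A vertex labeled $\mathsf l$, $\mathsf r$ or $\mathsf c$ has exactly one child. That child is labeled $\mathsf c$, $0$ or $1$ and has the same value.
- A $\star_1$-vertex has exactly two children, labeled $\mathsf l$ and $\mathsf r$. It takes the value of the first.

The system $\mathcal S_{j+1}$ adds fresh labels $\star_{j+1},g_0,\dots,g_j,\oplus,0',1'$. Vertices with labels from $\mathcal S_j$ are *old*, and $G^-$ is the subgraph they induce. An old vertex has a value $(b_0,b_1,\dots,b_j)$, whose last $j$ bits are its *old value*. New vertices have single bits as values. The rules are as follows.

1. The old values form an $\mathcal S_j$-valuation of $G^-$, and $b_0$ is constant along edges of $G^-$.
2. The new children of an old vertex are exactly one $g_i$-vertex for each $0\le i\le j$, with value $b_i$.
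3. A $g_i$-vertex has exactly two children. Both are labeled $\oplus$ and share its value.
4. A $\oplus$-vertex has exactly two children, both labeled $\star_{j+1}$. Its value is their sum modulo $2$.
5. A vertex labeled $b'$ is a leaf of value $b$.
6. A $\star_{j+1}$-vertex of value $b$ has exactly one child. This is either a $b'$-leaf or a $\star_j$-vertex whose bit $b_0$ and old value both equal $b$.

The property $P_j$ says that all in-degrees are at most $1$, and that some $\mathcal S_j$-valuation gives value $1$ to every vertex of in-degree $0$. It is expressible in existential MSO. On a tree there is at most one valuation, because the rules determine each value from the labels and the children's values.

For trees of equal size, write $s\approx_qt$ if Duplicator wins $q$ rounds with the roots marked in advance.

**Lemma A.8.** *Fix $j\ge1$. For every $q\ge1$ there are trees $s_0\approx_qs_1$, of bounded degree and size $2^{\mathcal O(q^j)}$, with root label $\star_j$ and $\mathcal S_j$-valuations of root values $0$ and $1$.*

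*Proof.* For $j=1$, give the root of $s_b$ the two paths $\mathsf l\,\mathsf c^m\,b$ and $\mathsf r\,\mathsf c^m\,(1-b)$, where $m=2\cdot3^{q+1}+1$. By Lemma A.1, the two trees are $3^{q+1}$-equivalent. Their roots have a unique label, so one round can be spent marking them.

For the inductive step, take $s_0,s_1$ at level $j$. We construct level-$(j+1)$ trees $t_0^i\approx_it_1^i$ for $0\le i\le q$, starting with $t_b^0=\star_{j+1}(b')$. Given $t_b=t_b^i$ and any label $g\in\{g_0,\dots,g_j\}$, put

$$
\Gamma_0=g\bigl(\oplus(t_0,t_0),\oplus(t_1,t_1)\bigr),\qquad
\Gamma_1=g\bigl(\oplus(t_0,t_1),\oplus(t_0,t_1)\bigr).
$$

The tree $\Gamma_b$ has root value $b$.

We claim that $\Gamma_0\approx_{i+1}\Gamma_1$. Both contain two copies of each $t_b$. In the first round, Duplicator maps these four copies by isomorphisms, the root to the root, and the $\oplus$-vertices to each other. After Spoiler's choice, she matches the $\oplus$-vertices and the copies below them consistently with that one marked pair. She plays the isomorphism on the marked copy, if there is one. On the other copies she uses isomorphisms or the strategy for $t_0\approx_it_1$. This lasts $i$ more rounds.

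To obtain $t_b^{i+1}$, take $s_b$ with its valuation and set $b_0=b$ everywhere. Attach to each vertex the gadgets required by rule 2, and add a root labeled $\star_{j+1}$.

Duplicator follows her strategy on $s_0,s_1$, treating a mark in a gadget also as a mark on the vertex carrying it. Within corresponding gadgets she uses the strategy just described, or an isomorphism. While rounds remain, a winning strategy maps marked vertices to their partners, so the gadget games stay consistent. Hence $t_0^{i+1}\approx_{i+1}t_1^{i+1}$.

Each step multiplies the size by $\mathcal O(|s_0|)$. After $q$ steps the size is $2^{\mathcal O(q^{j+1})}$. □

Taking $q=d(L+1)$ shows that $L$ layers fail on trees of size $2^{\mathcal O((L+1)^j)}$. This proves the lower bound in Theorem 4.4.

For the upper bound, let $W_m(x)$ count the directed walks of length at most $m$ that start at $x$, including the empty walk.

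**Lemma A.9.** *Fix $j\ge1$. For every $q\ge1$ there are a number $m_j=2^{\mathcal O(q)}$ and three-variable formulas $\mathrm{Val}^j_v(x)$ of depth $\mathcal O(q)$, one for each value $v$, such that the following holds in every graph with an $\mathcal S_j$-valuation $\nu$:*

1. *if $\mathrm{Val}^j_v(x)$ holds, then $\nu(x)=v$;*
2. *if $W_{m_j}(x)\le2^{q^j}$, then $\mathrm{Val}^j_{\nu(x)}(x)$ holds.*

*Proof.* Repeated halving expresses reachability within $2^\ell$ steps with three variables and depth $\ell$.

For $j=1$, put $m_1=2^q$. Read the label of a leaf reachable within $m_1$ steps, first passing to the $\mathsf l$-child if $x$ is labeled $\star_1$. If $W_{m_1}(x)\le m_1$, no walk from $x$ has length $m_1$, so this leaf exists.

For the inductive step, we first define formulas $\mathrm{Out}^i_b(x)$ for $\star_{j+1}$-vertices. The formula $\mathrm{Out}^0_b(x)$ says that the child of $x$ is a $b'$-leaf, or is a $\star_j$-vertex satisfying $\mathrm{Val}^j_b$ in $G^-$.

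The formula $\mathrm{Out}^{i+1}_b(x)$ says that $\mathrm{Out}^0_b(x)$ holds, or that there is an old vertex $y$ with two properties:

- $y$ is reachable in $G^-$ from the child of $x$ within $m_j$ steps;
- the $g_0$-child of $y$ has a $\oplus$-child whose two children satisfy $\mathrm{Out}^i_c$ and $\mathrm{Out}^i_{c'}$, where $c+c'=b$ modulo $2$.

By the rules, these formulas report only correct values. They can be written with three variables. The reachability test and the recursive calls occur in separate conjuncts, so $\mathrm{Out}^i_b$ has depth $\mathcal O(q+i)$.

Put $F=2^{q^j}$ and $\Delta=m_j+4$. We prove by induction on $i$ that $\mathrm{Out}^i$ reports the value of $x$ whenever

$$W_{(i+1)\Delta}(x)\le F^{i+1}.\tag{2}$$

If the child of $x$ is a leaf, or has at most $F$ walks of length at most $m_j$ in $G^-$, then $\mathrm{Out}^0$ succeeds. This covers $i=0$.

Otherwise there are more than $F$ such walks. Prefix each by $x$ and extend it to the $g_0$-child of its endpoint. None of the resulting walks is a prefix of another. By (2), one of them has at most $F^i$ extensions of total length at most $(i+1)\Delta$.

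The $\star_{j+1}$-vertices two steps below its end are reached from $x$ along this walk within $\Delta$ steps. Each therefore satisfies $W_{i\Delta}\le F^i$. By induction, $\mathrm{Out}^{i-1}$ reports their values, so $\mathrm{Out}^i$ reports the value of $x$.

Finally, the value of any vertex is determined by its label, or through rules 2–4 by $\star_{j+1}$-vertices at most three steps below it. Define $\mathrm{Val}^{j+1}$ accordingly from $\mathrm{Out}^{q-1}$, and put $m_{j+1}=q\Delta+3$. Since $F^q=2^{q^{j+1}}$, both assertions follow. □

In a graph with in-degrees at most $1$, a directed walk is determined by its endpoint and its length. Thus $W_{m_j}(x)\le n(m_j+1)$. For $j\ge2$, we can choose $q=\mathcal O((\log n)^{1/j})$ such that

$$n(m_j+1)\le2^{q^j}.$$

Consider the sentence stating that all in-degrees are at most $1$, that every vertex satisfies exactly one $\mathrm{Val}^j_v$, and that these values obey the rules and equal $1$ at all vertices of in-degree $0$. It is a three-variable counting sentence of depth $\mathcal O(q)$.

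If it holds, it exhibits a valuation witnessing $P_j$. Conversely, if a graph with at most $n$ vertices satisfies $P_j$, then Lemma A.9 shows that the formulas recover its valuation, so the sentence holds. Order $2$ therefore decides $P_j$ in $\mathcal O((\log n)^{1/j})$ layers. □
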